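\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}

\title{Online Auction Design with Conformal Soft Reserves:\\ Optimal Distribution-Free Revenue Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Auction platforms predict bidders' values from features and want to turn these predictions into revenue without modelling the value distribution. Han and Dai proposed conformal reserve prices for this purpose and stated the limiting revenue guarantee $(1-\alpha)(W-C-S^*)$. Here $W$ is the expected highest value, $C$ bounds the noise, and $\alpha$ and $S^*$ are the miscoverage level and half-length of a conformal interval. We show that this bound can fail for their mechanism, and we construct an incentive-compatible auction with the stronger limiting guarantee $W-C$. The coefficient of $C$ is optimal for every number of bidders. Our theorem holds in finite samples and needs neither bounded noise nor a consistent predictor. A regression error $\eta$ costs $(3\Lambda\eta^2)^{1/3}$ to leading order, where $\Lambda$ is an explicit measure of how far the highest prediction lies above the others. A matching lower bound shows that this constant is exact for every number of bidders and every distribution of predictions. The auction uses a soft reserve, which discounts a low bid and keeps it in the auction, and sets this reserve by a weighted conformal rank.
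\end{abstract}

\noindent{\it Keywords:} Conformal prediction; Minimax optimality; Online auction; Revenue maximization.

\section{Introduction}\label{sec:intro}

Platforms that sell goods or advertising slots hold long records of bids, together with features of the bidders and items. A regression model fitted to these records predicts the value of a bidder who has never appeared before. The optimal auction of \citet{myerson} needs much more, namely the whole conditional distribution of each value. It is therefore natural to ask how much revenue a prediction alone can secure.

\citet{handai} studied this question through their conformal online auction design (COAD), a second-price auction in which each bidder's reserve is the lower end of a conformal prediction interval. They assume that values lie within $C$ of their conditional means and that the regression estimator has root mean squared error $O(N^{-\tau})$ from $N$ records. Their main theorem (Section 5.2 of their paper) states that the expected revenue is at least
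\begin{equation}\label{eq:HD}
(1-\alpha)(W-C-S^*)+O_{\P}\big(N^{-\min\{\tau,1/2\}}\big),
\end{equation}
where $W$ is the expected highest value, $\alpha$ the miscoverage level and $S^*$ the half-length of the interval. Two difficulties remain. The losses due to $\alpha$ and $S^*$ persist even with a perfect regression and unlimited data. Also, coverage counts excluded bidders and ignores what they are worth. For this reason \eqref{eq:HD} can fail under its stated assumptions (Example~\ref{ex:coad}).

We propose the conformal soft-reserve auction (CSRA), which has three components. First, only the bidder with the highest prediction faces a reserve. If she bids below it, her bid is discounted by at most the \emph{margin} $D$ between the two highest predictions. Relative to a second-price auction, a wrong reserve then costs at most $D$, however large the values are. Second, the reserve includes a safety cushion given by a weighted conformal rank of $D$. This rank controls the expected cost of miscoverage. Third, two scalar parameters are fitted on auctions assembled from held-out records, so that neither the noise level nor the regression error has to be known.

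With $m$ bidders, $n$ held-out records, noise at most $C$ and root mean squared regression error $\eta$, Theorem~\ref{thm:main} gives an explicit bound of the form
\begin{equation}\label{eq:informal}
\text{expected revenue}\ \ge\ W-C-(3\Lambda\eta^2)^{1/3}-4\sqrt m\,\eta-(\text{sampling error}).
\end{equation}
Here $\Lambda\le m\,\E D$ is defined in \eqref{eq:Lambda}, and the sampling error can be made to vanish as $n\to\infty$. Under the assumptions of Han and Dai the limit is $W-C$, so both $\alpha$ and $S^*$ disappear from \eqref{eq:HD}. Each term in \eqref{eq:informal} is necessary. The coefficient of $C$ and the constant $3\Lambda$ are optimal, and the order of $\sqrt m\,\eta$ cannot be improved (Theorem~\ref{thm:lower}).

The cube-root dependence for a single buyer is due to \citet{mv}, and we claim no novelty for it. Our contribution concerns competing bidders. We show that bounded noise costs only $C$, even though competition selects bidders with high noise, and we determine exactly how competition changes the leading cost of prediction error.

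Section~\ref{sec:model} sets up the model and Section~\ref{sec:design} presents the mechanism. Section~\ref{sec:analysis} states the guarantees and lower bounds. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} concludes. The counterexample and all proofs are in the appendix.

\section{Online Auction Model with Features}\label{sec:model}

\subsection{Auction Design}

One item is sold to $m\ge1$ bidders. Bidder $i$ has a public feature $x_i$ and a private value $v_i\ge0$. As in \citet{handai}, the item has one of finitely many types. We fix this type, condition on it throughout, and write $P$ for the resulting law of $(x,v)$.

A mechanism maps features and bids to winning probabilities $\chi_i\ge0$, with $\sum_i\chi_i\le1$, and payments $p_i\ge0$. The utility of bidder $i$ is $v_i\chi_i-p_i$. The mechanism is \emph{incentive compatible} (IC) if bidding $v_i$ maximizes this utility whatever the others bid. It is \emph{individually rational} (IR) if bidding $v_i$ always gives nonnegative utility.

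\subsection{Learning with Features}

Let $f\ge0$ be a predictor fitted by any method on separate training data. We condition on those data, so $f$ is fixed. The auctioneer also has $n$ held-out records $(x,v)$ of the given item type.

\begin{assumption}[iid data]\label{as:iid}
The held-out records and the $m$ new bidders are iid from $P$. Both $\E v$ and $\E f(x)$ are finite.
\end{assumption}

Write $\mu(x)=\E[v\mid x]$. The noise is $\varepsilon=v-\mu(x)$ and the regression error is $\Delta=f(x)-\mu(x)$. For any $C\ge0$, define
\begin{equation}\label{eq:eta}
\delta=\big(|v-f(x)|-C\big)_+,\qquad \eta_C^2=\max\{\E\Delta^2,\ \E\delta^2\}.
\end{equation}
If $|\varepsilon|\le C$ almost surely, then $\delta\le|\Delta|$ and $\eta_C^2=\E\Delta^2$. Our main theorem does not require such a bound.

\subsection{Revenue Objective}

Let $R$ be the expected revenue in the new auction, conditional on the historical data. The benchmark is the expected welfare $W=\E\max_i v_i$, which bounds the revenue of every IC and IR mechanism. Let $v_{(2)}$ be the second-highest value, so that a second-price auction earns $R^{\rm SP}=\E v_{(2)}$. A maximum over an empty set, or a missing order statistic, is taken to be zero.

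\section{Conformal Soft-Reserve Auction}\label{sec:design}

\subsection{The CSRA Mechanism}\label{sec:mechanism}

Write $f_i=f(x_i)$. The \emph{favorite} $\iota$ is the bidder with the largest prediction, with ties broken by index. Set
\[
M=\max_{j\ne\iota}f_j,\qquad D=f_\iota-M,\qquad \Gamma=\E D.
\]
The mechanism uses a scale $\phi\ge0$ and a parameter $\theta=(s,a)\in[0,\infty)^2$. Both are constructed in Section~\ref{sec:construction} without using the current bids. They determine a discount and a reserve,
\begin{equation}\label{eq:br}
b_\theta=(D-a\phi)_+,\qquad r_\theta=M-s+b_\theta .
\end{equation}
When $b_\theta>0$ we have $r_\theta=f_\iota-s-a\phi$. The offset $s$ allows for noise, and the cushion $a\phi$ allows for prediction error.

We write $v_i$ for the bids, anticipating truthfulness. Let $Y$ and $Y'$ be the highest and second-highest bids among bidders other than $\iota$. The favorite's \emph{score} is $v_\iota-b_\theta\I\{v_\iota<r_\theta\}$. If her score is at least $Y$, she wins and pays
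\begin{equation}\label{eq:T}
T_\theta=Y+\min\{b_\theta,(r_\theta-Y)_+\}.
\end{equation}
Otherwise the highest other bidder wins, with ties broken by index, and pays the larger of $Y'$ and the favorite's score. If there is no other bidder, the item is unsold.

\subsection{Construction of the Reserve}\label{sec:construction}

Let $K=\lfloor n/(2m)\rfloor$ and suppose $K\ge4$. From the held-out records, form $K$ \emph{reference groups} of size $m-1$ and $K$ \emph{calibration auctions} of size $m$, all disjoint. Let $M_j$ be the largest prediction in reference group $j$.

Consider an auction with favorite $\iota$ and margin $D$. Put $d_0=D$ and $d_j=(f_\iota-M_j)_+$ for $1\le j\le K$. These are the margins the favorite would have against the different groups. Draw an independent $U\sim{\rm Unif}(0,1)$ for this auction and define $\phi\ge0$ by
\begin{equation}\label{eq:phi}
\phi^2=\frac{m}{K+1}\sum_{j=0}^K d_j\big(\I\{d_j<D\}+U\,\I\{d_j=D\}\big).
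\end{equation}
This is a smoothed conformal rank of $D$ in which each margin is weighted by its size.

To select $\theta$, define the \emph{gain} and the \emph{shortfall} of an auction by
\begin{equation}\label{eq:GB}
G_s=\big(\min\{D,\ v_\iota-Y,\ f_\iota-s-Y\}\big)_+,\qquad
B_\theta=D-b_\theta\,\I\{v_\iota\ge r_\theta\}.
\end{equation}
Both lie in $[0,D]$. Lemma~\ref{lem:pointwise} shows that the revenue is always at least $v_{(2)}+G_s-B_\theta$. Fix $\gamma\in(0,1]$ and let
\begin{equation}\label{eq:erm}
\hat\theta=(\hat s,\hat a)\in\mathop{\rm argmax}_{\theta\in[0,\infty)^2}\ \sum_{k=1}^K\big\{G_s^{(k)}-(1+\gamma)B_\theta^{(k)}\big\},
\end{equation}
where $k$ indexes the calibration auctions. Their uniform variables are counted as part of the historical data. Appendix~\ref{app:details} lists $O(K^2)$ candidates that include a maximizer, and we take the first maximizer on that list.

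\medskip
\noindent\textbf{Algorithm 1 (CSRA).}
\begin{enumerate}\itemsep0pt
\item Form the reference groups and calibration auctions, and compute $M_1,\dots,M_K$.
\item Compute $\phi$ for each calibration auction by \eqref{eq:phi}, and find $\hat\theta$ by \eqref{eq:erm}.
\item From the features of the new bidders, compute $\phi$, $b_{\hat\theta}$ and $r_{\hat\theta}$.
\item Collect the bids, then allocate and charge as in Section~\ref{sec:mechanism}.
\end{enumerate}

\subsection{Properties of the Conformal Cushion}

Let $Q$ be the law of $f(x)$. For $y\ge0$, let $q_y$ be the nondecreasing quantile function of $(y-M_1)_+$, and put $\Psi_y(w)=m\int_0^w q_y(u)\,du$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\Big(\frac{3m}{2}\int\!\!\int_0^1\sqrt{\Psi_y(w)}\,dw\,Q(dy)\Big)^2,\qquad
\Lambda_K=\Big(\sqrt\Lambda+\sqrt{\frac{m\Gamma}{K+1}}\Big)^2.
\end{equation}
The constant $\Lambda$ depends only on $m$ and $Q$.

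\begin{proposition}\label{prop:cushion}
Under Assumption~\ref{as:iid}, for every $C\ge0$ and $a>0$,
\[
\E\big[D\,\I\{\delta_\iota>a\phi\}\big]\le\frac{\eta_C^2}{a^2},\qquad
\E\phi\le\frac23\sqrt{\Lambda_K},\qquad
\Lambda\le\frac{m^2}{2m-1}\,\Gamma .
\]
Here $\delta_\iota$ is the quantity $\delta$ of \eqref{eq:eta} for the favorite, and the expectations include the reference groups.
\end{proposition}

The first inequality replaces the usual coverage guarantee. It concerns the selected bidder, and it weights each failure by the revenue at stake. The second inequality bounds the average size of the cushion.

\section{Analysis of Incentives and Revenues}\label{sec:analysis}

\subsection{Incentive Guarantees}

\begin{theorem}\label{thm:ic}
For every realization of the historical data and of $U$, CSRA is IC and IR. If $m\ge2$, it always sells the item.
\end{theorem}

\subsection{Revenue Analysis}

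The cost of calibration is
\begin{equation}\label{eq:rho}
\rho_K=\inf_{H>0}\Big\{\frac{500\,H\log K}{\gamma K}+14\,\E(D-H)_+\Big\}.
\end{equation}
For fixed $\gamma$ it tends to zero as $K\to\infty$, because $\E D<\infty$. If $D\le h$, it is at most $500h\log K/(\gamma K)$. The mechanism does not use $H$ or $h$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:iid} hold, with $K\ge4$ and $\gamma\in(0,1]$. For every $C\ge0$ with $\eta_C<\infty$, the revenue of CSRA satisfies
\begin{equation}\label{eq:main}
\E\big[(W-C-R)_+\big]\le(1+2\gamma)\big(3\Lambda_K\eta_C^2\big)^{1/3}+4\sqrt m\,\eta_C+\rho_K .
\end{equation}
In addition, $\E[(R^{\rm SP}-R)_+]\le\rho_K$, whatever the quality of $f$. The deterministic version with $U\equiv1$ satisfies both bounds with $\Lambda_K$ replaced by $9m\Gamma/4$.
\end{theorem}

The mechanism does not depend on $C$, so \eqref{eq:main} holds for all $C$ at once. The second bound says that a poor predictor costs at most $\rho_K$ relative to a second-price auction.

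For $m\ge2$, the right side of \eqref{eq:main} does not change when a constant is added to all values and predictions. It depends on the margin, which competition can make much smaller than $W$. For example, if $Q$ is uniform on $[0,h]$, then $\Gamma=h/(m+1)$ and Proposition~\ref{prop:cushion} gives $\Lambda\le h/2$ for every $m$.

The theorem also covers unbounded noise. Suppose $\P(|\varepsilon|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$. Take $L=m+\Lambda_K/\sigma$ and $C=\sigma\sqrt{2\log L}$. Integrating the tail gives $\E(|\varepsilon|-C)_+^2\le4\sigma^2/L$, so $\eta_C\le(\E\Delta^2)^{1/2}+2\sigma/\sqrt L$. Substituting in \eqref{eq:main}, the noise contributes at most $\sigma\sqrt{2\log L}+15\sigma$ to the bound on $W-\E R$.

We now specialize to the setting of \eqref{eq:HD}.

\begin{corollary}\label{cor:HD}
Fix $m$, $\gamma$ and an item type of positive probability. Let the training and held-out samples each contain $N$ iid records over all item types. Suppose that $\E v<\infty$, that $|\varepsilon|\le C$, and that the estimator $\hat\mu_N$ of the regression function has expected squared error $O(N^{-2\tau})$ for some $\tau>0$. Then CSRA with $f=(\hat\mu_N)_+$ satisfies
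\[
R\ge W-C-o_{\P}(1).
\]
In particular, $\P\{R\ge(1-\alpha)(W-C)\}\to1$ for every $\alpha\in(0,1)$. If also $\E v^\kappa<\infty$ for some $\kappa>1$, then
\[
R\ge W-C-O_{\P}\big(N^{-2\tau/3}+(N^{-1}\log N)^{1-1/\kappa}\big).
\]
\end{corollary}

The remainder here decays more slowly than the one in \eqref{eq:HD}, but it is measured from a higher target. With probability tending to one, CSRA reaches the target in \eqref{eq:HD} with no remainder at all.

\subsection{Optimality of the Revenue Guarantee}

Fix $m$ and a law $Q$ on $[0,\infty)$ with finite mean. Let the feature $x=(y,u)$ have law $Q\otimes{\rm Unif}[0,1)$, and let $f(x)=y$. Let $\mathcal P(C,\eta)$ consist of all laws $P$ with this feature distribution for which $|\varepsilon|\le C$ and $\E\Delta^2\le\eta^2$. A \emph{learning rule} maps $n$ records to an IC and IR mechanism, and it may be randomized. Define the minimax loss
\[
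\mathcal L(C,\eta)=\inf_{n\ge1}\ \inf_{\text{learning rules}}\ \sup_{P\in\mathcal P(C,\eta)}(W-\E R).
\]
The rules in this infimum may know $Q$, $C$ and $\eta$. Letting $K\to\infty$ and then $\gamma\to0$ in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:Lupper}
\mathcal L(C,\eta)\le C+(3\Lambda\eta^2)^{1/3}+4\sqrt m\,\eta .
\end{equation}

\begin{theorem}\label{thm:lower}
For every $m$ and every $Q$ with finite mean, the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] $\mathcal L(C,0)\ge C\,\P(D>4C)$. Moreover, if $\P(D>4C)>0$, then
\[
\liminf_{\eta\downarrow0}\ \eta^{-2/3}\big\{\mathcal L(C,\eta)-C\,\P(D>4C)\big\}>0.
\]
\item[(b)] $\lim_{\eta\downarrow0}\eta^{-2/3}\mathcal L(0,\eta)=(3\Lambda)^{1/3}$.
\item[(c)] If $m\ge2$ and $Q$ is a point mass, so that $\Lambda=0$, then $\mathcal L(0,\eta)\ge\sqrt m\,\eta/(4e)$.
\end{enumerate}
\end{theorem}

For atomless $Q$, the probability $\P(D>4C)$ tends to one when $C\to0$, and also when $Q$ is dilated with $C$ fixed. By (a), the coefficient of $C$ therefore cannot be reduced for any $m$. Part (b) shows that the cushion \eqref{eq:phi} attains the exact constant for each distribution of predictions. It also shows that the exponent $2\tau/3$ is the best that a mean squared error bound alone can give. For two bidders and $Q$ uniform on $[0,h]$, formula \eqref{eq:Lambda} gives $\Lambda=h/4$, so $\mathcal L(0,\eta)\sim(3h\eta^2/4)^{1/3}$.

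The remaining term $\rho_K$ is the price of not knowing the noise level.

\begin{proposition}\label{prop:samples}
Let $n\ge m$ and $h>0$, and let $f(x)=hx$ on $\{0,1\}$. For every learning rule there are a law $P$ with $\mu=f$ and a number $C\ge0$ with $|\varepsilon|\le C$ such that
\[
W-\E R\ge C+\frac{mh}{1100\,n}.
\]
\end{proposition}

On these laws, Theorem~\ref{thm:main} with $\gamma=1$ gives a loss of at most $C+O\{(mh/n)\log(n/m)\}$ for $n\ge8m$. The calibration term is thus optimal up to a logarithm.

\section{Related Works}\label{sec:related}

\noindent\textbf{Revenue from value predictions.}
The model, the welfare benchmark and the use of conformal prediction to set reserves are due to \citet{handai}. The closest quantitative result is that of \citet{mv}, who treat one buyer with value in $[0,1]$. From a predictor with $\E(f(x)-v)^2=\eta^2$, they learn prices that lose at most $(12\,\eta^2\,\E v)^{1/3}$ plus sampling terms. For a known distribution with variance $\sigma^2$, they bound the loss by $(3\sigma^2\,\E v)^{1/3}$. We borrow their idea of balancing a price offset against a second-moment tail bound. Their error includes the noise, so noise of size $C$ enters their bound through $C^{2/3}$.

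\medskip
\noindent\textbf{Mechanism design with side information.}
\citet{xulu} and \citet{bps} bound revenue against welfare in terms of the realized prediction error, and the latter randomize the amount by which a prediction is relaxed. \citet{lmm} characterize optimal auctions under a specified Bayesian model of wrong signals. \citet{dhp} learn near-optimal auctions from a scalar signal when the conditional value distributions are stochastically ordered. \citet{sundar} study the learning of uniform prices and contextual price predictors. We impose no model or ordering on the conditional distributions. Discounting the bid of a strong bidder is a classical device that goes back to \citet{myerson}. Our lower bounds use his single-buyer theorem and a conditioning argument like that of \citet{ronen}.

\medskip
\noindent\textbf{Conformal inference and learning theory.}
Smoothed ranks are standard in conformal prediction \citep{vovk}. Weighted rank inequalities like the one behind Proposition~\ref{prop:cushion} appear in \citet{harrison} and \citet{tibshirani}. What is specific to the auction is the choice of margins as both scores and weights, and the optimality of that choice. Our analysis of \eqref{eq:erm} combines sample compression \citep{lw} with a variance condition of the kind used for fast rates by \citet{bm}.

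\section{Conclusion}\label{sec:conclusion}

A soft reserve with a margin-weighted conformal cushion earns the expected welfare minus the noise level, up to terms that vanish with the regression and calibration errors. The constants in the noise term and in the leading regression term are optimal for every number of bidders.

Some questions remain open. These two constants are sharp separately, and we have not found the exact minimax loss when both sources of error are present. There is also a logarithmic gap in the calibration term. Finally, our results are theoretical and concern iid records of true values. Censored bids, and bidders who shade their bids to influence later reserves, would need further analysis.

\begin{thebibliography}{99}\small

\bibitem[Balcan et al.(2023)]{bps} M.-F. Balcan, S. Prasad and T. Sandholm. Bicriteria multidimensional mechanism design with side information. \emph{NeurIPS}, 2023. arXiv:2302.14234.

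\bibitem[Bartlett and Mendelson(2006)]{bm} P. L. Bartlett and S. Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.

\bibitem[Devanur et al.(2016)]{dhp} N. R. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. \emph{STOC}, 2016. arXiv:1511.02296.

\bibitem[Han and Dai(2024)]{handai} J. Han and X. Dai. Online auction design using distribution-free uncertainty quantification with applications to e-commerce. arXiv:2405.07038, 2024. We refer to the arXiv version marked as to appear in the \emph{Journal of the American Statistical Association}.

\bibitem[Harrison(2012)]{harrison} M. T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99, 2012.

\bibitem[Littlestone and Warmuth(1986)]{lw} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

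\bibitem[Lobel et al.(2025)]{lmm} I. Lobel, H. Moreira and O. Mouchtaki. Randomly wrong signals: Bayesian auction design with ML predictions. arXiv:2502.08792, 2025.

\bibitem[Mu\~noz Medina and Vassilvitskii(2017)]{mv} A. Mu\~noz Medina and S. Vassilvitskii. Revenue optimization with approximate bid predictions. \emph{NeurIPS}, 2017. arXiv:1706.04732.

\bibitem[Myerson(1981)]{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem[Ronen(2001)]{ronen} A. Ronen. On approximating optimal auctions. \emph{ACM Conference on Electronic Commerce}, 2001.

\bibitem[Sundar et al.(2026)]{sundar} M. Sundar, A. Sun, S. Prasad and D. Sharma. Auctions with price predictions. arXiv:2609.38554, 2026.

\bibitem[Tibshirani et al.(2019)]{tibshirani} R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.

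\bibitem[Vovk et al.(2005)]{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Xu and Lu(2022)]{xulu} C. Xu and P. Lu. Mechanism design with predictions. \emph{IJCAI}, 2022. arXiv:2205.11313.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:details} solves the calibration problem, Appendix~\ref{app:compare} gives the counterexample to \eqref{eq:HD}, and Appendix~\ref{app:proofs} contains the proofs.

\section{Details of the Calibration Step}\label{app:details}

For one auction, put $g=(\min\{D,v_\iota-Y\})_+$. Then
\[
G_s=\min\{g,(f_\iota-Y-s)_+\},\qquad
B_\theta=D-(D-a\phi)_+\,\I\{s+a\phi\ge f_\iota-v_\iota\}.
\]
Associate with this auction the four lines
\[
a\phi=D,\qquad s+a\phi=f_\iota-v_\iota,\qquad s=f_\iota-Y,\qquad s=f_\iota-Y-g .
\]
The first is ignored if $\phi=0$. With the two axes, the calibration auctions give $4K+2$ indexed lines. Each pair of indices defines a \emph{candidate}. It is the intersection of the two lines if this is a single point of $[0,\infty)^2$, and $(0,0)$ otherwise. There are $\binom{4K+2}{2}$ candidates. Given the reference groups, each depends on at most two calibration auctions.

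The lines partition the quadrant into finitely many relatively open faces. On each face, the objective in \eqref{eq:erm} agrees with an affine function that is bounded there. The closure of the face is a polyhedron containing no line, so this affine function attains its supremum at a vertex. The objective is upper semicontinuous, so its value at that vertex is at least this supremum. Every vertex is a candidate. Hence some candidate is a global maximizer.

\section{Comparison with Conformal Hard Reserves}\label{app:compare}

COAD excludes every bidder with $v_i<\hat\mu_N(x_i)-S^*$. With one item type, $S^*$ is the conformal $(1-\alpha)$-quantile of the absolute calibration residuals.

\begin{example}[The bound \eqref{eq:HD} can fail]\label{ex:coad}
Fix any $m\ge1$ and $\alpha\in(0,1)$. Choose $0<\beta<\min\{1/2,(1-\alpha)/m\}$, put $C=2(1-\beta)/\beta$, and let $h>2$. Let $x\in\{0,1\}$ with $\P(x=1)=\alpha/2$. Given $x=0$, let $v$ be uniform on $[0,2]$. Given $x=1$, let $v=h-2$ with probability $1-\beta$ and $v=h+C$ otherwise. Then $\mu(0)=1$, $\mu(1)=h$ and $|\varepsilon|\le C$. With iid data and $\hat\mu_N=\mu$, all assumptions of \citet{handai} hold.

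An absolute residual is at most $1$ with probability $1-\alpha/2>1-\alpha$. Thus $S^*\le1$ with probability tending to one, and then all bidders with $x=1$ and $v=h-2$ are excluded. By IR, COAD earns at most
\[
2+m\beta(\alpha/2)(h+C).
\]
Since $W\ge\alpha h/2$, the leading term of \eqref{eq:HD} is at least $(1-\alpha)(\alpha h/2-C-1)$. For large $h$, this exceeds the revenue by a positive amount that does not depend on $N$. Taking $\beta$ small and then $h$ large makes the revenue an arbitrarily small fraction of $W$.
\end{example}

The argument given for \eqref{eq:HD} asserts that conditioning on the highest bidder clearing her reserve can only raise her expected value. This need not hold when the reserve depends on her features. In the same example $\eta_C=0$, so Theorem~\ref{thm:main} gives $\E R\ge W-C-\rho_K$ for CSRA.

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:cushion}}

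Put $M_0=\max_{j\ne1}f_j$. Bidder $1$ is the favorite with positive margin exactly when $f_1>M_0$. By symmetry, any nonnegative function $F$ that vanishes at zero margin satisfies
\begin{equation}\label{eq:sym}
\E F(x_\iota,v_\iota,D)=m\,\E F\big(x_1,v_1,(f_1-M_0)_+\big).
\end{equation}
The function $F$ may also depend on $U$ and the reference groups.

For the first inequality, write $d_j=(f_1-M_j)_+$ for $0\le j\le K$, and set
\[
\psi_j(u)=\frac m{K+1}\sum_{l=0}^Kd_l\big(\I\{d_l<d_j\}+u\,\I\{d_l=d_j\}\big).
\]
Group the indices by the distinct positive values of $d_j$. The corresponding intervals $[\psi_j(0),\psi_j(1)]$ lie in $[0,\infty)$ and have disjoint interiors. The length of each is the sum of $md_j/(K+1)$ over its group. Hence, for every $c\ge0$,
\[
\frac m{K+1}\sum_{j=0}^Kd_j\int_0^1\I\{\psi_j(u)<c\}\,du\le c .
\]
Given $(x_1,v_1)$, the variables $d_0,\dots,d_K$ are exchangeable. Taking $c=\delta_1^2/a^2$ and using \eqref{eq:sym}, we obtain
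\[
\E[D\,\I\{\delta_\iota>a\phi\}]=m\,\E\big[d_0\,\I\{\psi_0(U)<\delta_1^2/a^2\}\big]\le\E\delta_1^2/a^2\le\eta_C^2/a^2 .
\]

For the second inequality, let $F_y$ be the distribution function of $(y-M_1)_+$, and define
\[
w_y(d,u)=F_y(d-)+u\{F_y(d)-F_y(d-)\}.
\]
Averaging \eqref{eq:phi} over the reference groups gives
\[
\E[\phi^2\mid f_\iota,D,U]=\frac K{K+1}\,\Psi_{f_\iota}\big(w_{f_\iota}(D,U)\big)+\frac{mUD}{K+1}.
\]
The first term vanishes when $D=0$. If $d\sim F_y$ is independent of $U$, then $w_y(d,U)$ is uniform on $(0,1)$. Jensen's inequality, subadditivity of the square root and \eqref{eq:sym} therefore yield
\[
\E\phi\le m\int\!\!\int_0^1\sqrt{\Psi_y(w)}\,dw\,Q(dy)+\frac23\sqrt{\frac{m\Gamma}{K+1}}=\frac23\sqrt{\Lambda_K}.
\]

For the third inequality, let $\pi_y=\P(M_1<y)$. The function $\Psi_y$ is convex and vanishes on $[0,1-\pi_y]$, so $\int_0^1\sqrt{\Psi_y}\le\frac23\pi_y\sqrt{\Psi_y(1)}$. By \eqref{eq:sym}, $\int\Psi_y(1)\,Q(dy)=\Gamma$. Also $\int\pi_y^2\,Q(dy)\le1/(2m-1)$, since it is at most the probability that a given one of $2m-1$ iid predictions is the unique largest. The Cauchy--Schwarz inequality completes the proof. \qed

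\subsection{Proof of Theorem~\ref{thm:ic}}

The favorite, the discount and the reserve do not depend on the bids. The favorite's score is nondecreasing in her bid. It is at least $Y$ exactly when her bid is at least
\[
\begin{cases}
Y,& r_\theta\le Y,\\
r_\theta,& Y<r_\theta\le Y+b_\theta,\\
Y+b_\theta,& r_\theta>Y+b_\theta .
\end{cases}
\]
This threshold equals her payment $T_\theta$. For any other bidder, consider the maximum of zero, the favorite's score and the remaining bids. He wins above this threshold, loses below it, and pays it on winning. Thus every bidder faces a price that does not depend on their own bid, which gives IC and IR. For $m\ge2$ the rule always names a winner. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We need three lemmas. The first bounds the realized revenue, the second treats the noise, and the third treats calibration.

\begin{lemma}\label{lem:pointwise}
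For every $\theta$ and all values, the total payment $p_\theta$ satisfies $p_\theta\ge v_{(2)}+G_s-B_\theta$.
\end{lemma}

\begin{proof}
If $v_\iota<Y$, then $G_s=0$, $v_{(2)}=\max\{v_\iota,Y'\}$, and the favorite loses. Thus
\[
p_\theta\ge v_{(2)}-b_\theta\I\{v_\iota<r_\theta\}\ge v_{(2)}-B_\theta .
\]
Now let $v_\iota\ge Y$, so that $v_{(2)}=Y$.

Suppose $v_\iota\ge r_\theta$. The favorite wins, and $b_\theta=D-B_\theta$ and $r_\theta=f_\iota-s-B_\theta$. By \eqref{eq:T},
\[
p_\theta-Y\ge\min\{D,(f_\iota-s-Y)_+\}-B_\theta\ge G_s-B_\theta .
\]
Suppose instead that $v_\iota<r_\theta$, so that $B_\theta=D$. If the favorite wins, then $p_\theta\ge Y\ge Y+G_s-D$. If she loses, then $p_\theta\ge v_\iota-b_\theta\ge Y+G_s-D$. This last case includes $m=1$, where she loses only when her score is negative.
\end{proof}

\begin{lemma}\label{lem:noise}
For every $C\ge0$, we have $\E[v_{(2)}+G_C]\ge W-C-4\sqrt m\,\eta_C$.
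\end{lemma}

\begin{proof}
Let $T=Y+\min\{D,(f_\iota-C-Y)_+\}$, which is the median of $Y$, $f_\iota-C$ and $Y+D$. We claim that
\begin{equation}\label{eq:abs}
\max_iv_i-v_{(2)}-G_C\le|v_\iota-T| .
\end{equation}
If $v_\iota\ge Y$, the left side equals $(v_\iota-T)_+$. If $v_\iota<Y$, it is at most $Y-v_\iota\le T-v_\iota$. This proves the claim.

Put $c=C+\max_{j\ne\iota}\delta_j$. Since $|v_j-f_j|\le c$ for all $j\ne\iota$, we have $|Y-M|\le c$. It follows that
\[
f_\iota-c\le\min\{Y+D,f_\iota-C\}\le T\le\max\{Y,f_\iota-C\}\le f_\iota+c .
\]
Let $\E'$ denote expectation given all features and all values other than $v_\iota$. The favorite is determined by the features alone. Under $\E'$, both $c$ and $T$ are therefore fixed, and $Z=v_\iota-f_\iota$ has mean $-\Delta_\iota$. The map $u\mapsto\E'|Z-u|$ is convex, and $|T-f_\iota|\le c$. Using $|t|=t+2(-t)_+$, we get
\[
\E'|v_\iota-T|\le\max_\pm\E'|c\pm Z|\le c+|\Delta_\iota|+2\,\E'(|Z|-c)_+\le c+|\Delta_\iota|+2\,\E'\delta_\iota .
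\]
So the left side of \eqref{eq:abs} has expectation at most $C+\E\max_i|\Delta_i|+3\,\E\max_i\delta_i$. Each of the two expected maxima is at most $\sqrt m\,\eta_C$.
\end{proof}

For the next lemma, condition on the reference groups. The calibration auctions and the new auction, each with its own $U$, are then iid. Let $\bar G(s)$ and $\bar B(\theta)$ be the conditional means of $G_s$ and $B_\theta$.

\begin{lemma}\label{lem:calibration}
For every fixed $\theta_0=(s_0,a_0)$, conditionally on the reference groups,
\[
\E\Big[\big(\bar G(s_0)-(1+2\gamma)\bar B(\theta_0)-\bar G(\hat s)+\bar B(\hat\theta)\big)_+\Big]\le\rho_K .
\]
\end{lemma}

\begin{proof}
Fix $H>0$ and give each auction the weight $\omega=H/\max\{D,H\}$. Then $\omega D\le H$ and $(1-\omega)D=(D-H)_+$. For fixed $\theta=(s,a)$, put
\[
g=\E[\omega(G_{s_0}-G_s)],\qquad \beta=\E[\omega B_\theta],\qquad \beta_0=\E[\omega B_{\theta_0}],
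\]
\[
\mathcal E(\theta)=g+\beta-(1+2\gamma)\beta_0,\qquad
X_\theta=\omega\big\{G_{s_0}-G_s+(1+\gamma)(B_\theta-B_{\theta_0})\big\}.
\]
Since $G_{s_0}-G_s+B_\theta-(1+2\gamma)B_{\theta_0}\le2D$, the quantity inside the positive part in the lemma is at most
\begin{equation}\label{eq:untrunc}
\mathcal E(\hat\theta)+2\,\E(D-H)_+ .
\end{equation}

\emph{Step 1: a fixed parameter.} Suppose $\mathcal E(\theta)>0$. We have $|X_\theta|\le3H$ and $\E X_\theta=\mathcal E(\theta)+\gamma(\beta+\beta_0)$. The gain is nonincreasing in $s$ in every auction, so $G_{s_0}-G_s$ has one sign. Consequently
\[
\E[\omega|G_{s_0}-G_s|]=|g|\le\mathcal E(\theta)+\beta+3\beta_0 .
\]
Thus $\E|X_\theta|\le\mathcal E(\theta)+5(\beta+\beta_0)\le(5/\gamma)\E X_\theta$, and $\E X_\theta^2\le(15H/\gamma)\E X_\theta$. Let $\lambda=\gamma/(30H)$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives
\begin{equation}\label{eq:mgf}
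\E e^{-\lambda X_\theta}\le1-\tfrac\lambda2\,\E X_\theta\le e^{-\lambda\mathcal E(\theta)/2}.
\end{equation}

\emph{Step 2: all candidates.} For each candidate $\theta_j$ of Appendix~\ref{app:details}, fix a set $I_j$ of exactly two calibration indices whose auctions determine it. Define
\[
\Xi=1+\sum_j\I\{\mathcal E(\theta_j)>0\}\exp\Big\{\lambda\Big(\frac{K-2}2\,\mathcal E(\theta_j)-\sum_{k\notin I_j}X^{(k)}_{\theta_j}\Big)\Big\}.
\]
Conditioning on the auctions in $I_j$ and applying \eqref{eq:mgf} shows that each summand has mean at most one. Hence $\E\Xi\le1+\binom{4K+2}2\le K^4$ for $K\ge4$.

\emph{Step 3: the selected candidate.} By \eqref{eq:erm}, the sum $\sum_kX^{(k)}_{\hat\theta}$ would be nonpositive if every weight were one. Therefore
\[
\sum_{k=1}^KX^{(k)}_{\hat\theta}\le3\sum_{k=1}^K(D^{(k)}-H)_+ .
\]
Removing two terms changes the left side by at most $6H$. Since $\hat\theta$ is a candidate and $\Xi\ge1$,
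\[
\frac{K-2}2\,\mathcal E(\hat\theta)_+\le\frac{\log\Xi}\lambda+6H+3\sum_{k=1}^K(D^{(k)}-H)_+ .
\]
Take expectations, and use $\E\log\Xi\le4\log K$ and $K-2\ge K/2$. This gives
\[
\E\,\mathcal E(\hat\theta)_+\le\frac{(480\log K+24)H}{\gamma K}+12\,\E(D-H)_+ .
\]
Now use $24\le20\log K$, combine with \eqref{eq:untrunc}, and take the infimum over $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:pointwise} gives $R\ge\E v_{(2)}+\bar G(\hat s)-\bar B(\hat\theta)$. The function $\bar G$ does not depend on the reference groups. Apply Lemma~\ref{lem:noise}, and Lemma~\ref{lem:calibration} with $\theta_0=(C,a)$ for any $a>0$. After averaging over the reference groups,
\begin{equation}\label{eq:almost}
\E(W-C-R)_+\le4\sqrt m\,\eta_C+(1+2\gamma)\,\E B_{\theta_0}+\rho_K .
\end{equation}
If $v_\iota\ge r_{\theta_0}$ or $b_{\theta_0}=0$, then $B_{\theta_0}=D-b_{\theta_0}\le a\phi$. Otherwise $B_{\theta_0}=D$ and $v_\iota<f_\iota-C-a\phi$, so that $\delta_\iota>a\phi$. By Proposition~\ref{prop:cushion},
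\[
\E B_{\theta_0}\le a\,\E\phi+\E[D\,\I\{\delta_\iota>a\phi\}]\le\frac23a\sqrt{\Lambda_K}+\frac{\eta_C^2}{a^2}.
\]
The infimum of the right side over $a>0$ is $(3\Lambda_K\eta_C^2)^{1/3}$. With \eqref{eq:almost}, this proves \eqref{eq:main}.

Next take $\theta_0=(s,0)$. Since $\bar G(s)\ge0$, Lemmas~\ref{lem:pointwise} and~\ref{lem:calibration} give
\[
\E(R^{\rm SP}-R)_+\le(1+2\gamma)\,\E[D\,\I\{f_\iota-v_\iota>s\}]+\rho_K .
\]
The first term vanishes as $s\to\infty$.

Finally, setting $U=1$ can only increase $\phi$, so the first inequality of Proposition~\ref{prop:cushion} still holds. Also $\phi^2\le mD$, so $\E\phi\le\sqrt{m\Gamma}=\frac23\sqrt{9m\Gamma/4}$. The rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:HD}}

Condition on the training data and on the item types of the held-out records. The records of the given type are iid from $P$, and $K/N$ converges in probability to a positive constant. Taking the positive part of $\hat\mu_N$ cannot increase its error. Since the type has positive probability, Markov's inequality gives $\eta_C=O_{\P}(N^{-\tau})$.

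We have $D\le\max_i\mu(x_i)+\max_i|\Delta_i|$. Jensen's inequality then gives
\[
\Gamma\le W+\sqrt m\,\eta_C,\qquad \E(D-H)_+\le m\,\E(v-H)_++\sqrt m\,\eta_C .
\]
Hence $\Lambda_K\le4m\Gamma=O_{\P}(1)$. Choosing $H=\sqrt K$ in \eqref{eq:rho} shows that $\rho_K=o_{\P}(1)$. If $\E v^\kappa<\infty$, use $\E(v-H)_+\le H^{1-\kappa}\E v^\kappa$ with $H=(K/\log K)^{1/\kappa}$ to obtain
\[
\rho_K=O_{\P}\big((N^{-1}\log N)^{1-1/\kappa}+N^{-\tau}\big).
\]
Both displayed bounds of the corollary now follow from \eqref{eq:main} and the conditional Markov inequality. The statement about $\alpha$ follows from the first bound if $W>C$, and from $R\ge0$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: a bound for independent values.}
Consider an IC and IR mechanism and independent bidders with finite means. Fix a bidder $i$ and condition on the other values, whose maximum is $Y$. By IR, the other bidders pay at most $(1-\chi_i)Y$ in total. By IC, $\chi_i$ is monotone in $v_i$, so it is a mixture of threshold rules. The envelope formula of \citet{myerson}, together with IR, bounds $p_i$ by the same mixture of posted-price payments. Hence
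\[
\E[p_i-\chi_iY]\le\sup_{p\ge Y}(p-Y)\,\P(v_i\ge p).
\]
Since $\max_jv_j=Y+(v_i-Y)_+$, the conditional expected loss is at least
\begin{equation}\label{eq:look}
\E(v_i-Y)_+-\sup_{p\ge Y}(p-Y)\,\P(v_i\ge p).
\end{equation}

\emph{Step 2: hiding the regression error.}
Suppose we prescribe a law for $\Delta$ given $y$, with $\E\Delta^2\le\eta^2$. Suppose we also prescribe a centered noise that is bounded by $C$ and independent of $\Delta$ given $y$, such that $v=y-\Delta+\varepsilon\ge0$. We claim that $\mathcal L(C,\eta)$ is at least the optimal loss of an auctioneer who knows these laws and observes only the predictions $y_i$.

Write $\Delta=\vartheta(y,t)$ with $t$ uniform on $[0,1)$. For an integer $J$ and $\zeta=(\zeta_0,\dots,\zeta_{J-1})\in[0,1)^J$, let $P_\zeta$ have the prescribed noise and the regression function
\[
\mu(y,u)=y-\vartheta\big(y,\ (Ju+\zeta_{\lfloor Ju\rfloor})\bmod1\big).
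\]
For each $\zeta$, the second argument of $\vartheta$ is uniform and independent of $y$. So $P_\zeta\in\mathcal P(C,\eta)$.

Draw $\zeta$ uniformly. Consider the event that the cells $\lfloor Ju_i\rfloor$ of the new bidders differ from one another and from those of the $n$ records. It is independent of the predictions and has probability at least $1-m(m+n)/J$. On this event, given the records and all features, the new values are independent with the prescribed laws. Off the event the loss is nonnegative, by IR. Letting $J\to\infty$ proves the claim.

\emph{Step 3: the least favorable error distribution.}
Let $I_y=\{w\in(0,1):\Psi_y(w)>0\}$ and $t_y=\sqrt{\Psi_y}$. On $I_y$, the function $t_y$ increases strictly from zero. It is locally absolutely continuous, with $t_y'=mq_y/(2t_y)$ almost everywhere. Let $\nu_y$ be the image under $t_y$ of the measure $m\,dw/(2t_y(w))$ on $I_y$. For $t>0$ and $d>0$, define
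\[
S_y(t)=\nu_y((t,\infty)),\qquad g_y(d)=\inf_{t>0}\{t+d\,S_y(t)\}.
\]
The measure $\nu_y$ is concentrated on $(0,\sqrt{my}\,]$, and
\begin{equation}\label{eq:nu}
\int t\,\nu_y(dt)\le\frac m2,\qquad tS_y(t)\le\frac m2,\qquad \int\!\!\int t^2\,\nu_y(dt)\,Q(dy)=\frac{\sqrt\Lambda}3 .
\end{equation}
The function $g_y$ is nondecreasing, and it is positive whenever $I_y\ne\emptyset$.

Fix $w\in I_y$ and put $d=q_y(w)$. Since $q_y$ is nondecreasing, every $w'\in I_y$ satisfies
\[
\{t_y(w')+dS_y(t_y(w'))\}-\{t_y(w)+dS_y(t_y(w))\}=\int_w^{w'}\{q_y(u)-d\}\,\frac{m\,du}{2t_y(u)}\ge0 .
\]
Also $S_y$ vanishes from $t_y(1)$ onward. So $t_y(w)$ attains the infimum defining $g_y(q_y(w))$. By Tonelli's theorem,
\[
\int_{I_y}q_y(w)S_y(t_y(w))\,dw=\int_{I_y}\frac{\Psi_y(u)}{2t_y(u)}\,du=\frac12\int_{I_y}t_y(u)\,du .
\]
The set $I_y$ agrees with $\{q_y>0\}$ up to a null set. Thus \eqref{eq:sym} yields
\begin{equation}\label{eq:Eg}
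\E\big[g_{f_\iota}(D)\,\I\{D>0\}\big]=\frac{3m}2\int\!\!\int_{I_y}t_y(w)\,dw\,Q(dy)=\sqrt\Lambda .
\end{equation}

\emph{Step 4: parts (a) and (b).}
Let $k=1$ if $C=0$ and $k=2$ if $C>0$, and take $0<a\le1/m^2$. For a bidder with $y>4C$ and $y\ge4ma^2$, let
\[
v=y-a\Theta+C\xi .
\]
Here $\xi$ is an independent uniform sign. The law of $\Theta$ equals $ka\,\nu_y$ on $(\sqrt a,\infty)$, and its remaining mass is at zero. For every other bidder let $v=y$.

By \eqref{eq:nu}, $kaS_y(\sqrt a)\le m\sqrt a\le1$, so the law of $\Theta$ is well defined. Values are nonnegative because $a\Theta\le a\sqrt{my}\le y/2$ and $C<y/4$. Moreover,
\begin{equation}\label{eq:moments}
\E[a\Theta\mid y]\le ma^2,\qquad \E\Delta^2\le ka^3\sqrt\Lambda/3 .
\end{equation}

Condition on predictions with $D>4C$ and $y=f_\iota\ge4ma^2$, and on the values of the other bidders. Since $Y\le M+C$, the number $D'=y-C-Y$ is at least $D-2C$. By \eqref{eq:moments},
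\[
\E(v_\iota-Y)_+\ge D'+C-ma^2 .
\]
A price in $[Y,y-C]$ has the form $p=y-C-at$ with $0\le t\le D'/a$. It is rejected when $\Theta>t$ and $C\xi=-C$. This event has probability $aS_y(t')$, where $t'=\max\{t,\sqrt a\}$. Using $t'-\sqrt a\le t\le t'$ and \eqref{eq:nu},
\[
(p-Y)\P(v_\iota\ge p)\le(D'-at)\{1-aS_y(t')\}\le D'-a\,g_y(D-2C)+a^{3/2}+ma^2 .
\]
A price above $y-C$ is accepted with probability at most $1/2$, and only if it is at most $y+C$. For such a price,
\[
(p-Y)\P(v_\iota\ge p)\le(D'+2C)/2\le D'-(D-4C)/2 .
\]
By \eqref{eq:look}, the conditional loss is therefore at least
\[
C+\min\{a\,g_y(D-2C),\ (D-4C)/2\}-a^{3/2}-2ma^2 .
\]
For all other predictions the loss is nonnegative. If $C>0$ and $a$ is small, then $D>4C$ already implies $f_\iota\ge4ma^2$. For every $C\ge0$, Fatou's lemma now shows that, as $a\downarrow0$, the expected loss is at least
\begin{equation}\label{eq:final}
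C\,\P(D>4C)+a\{A_C-o(1)\},\qquad A_C=\E\big[g_{f_\iota}(D-2C)\,\I\{D>4C\}\big].
\end{equation}

If $\P(D>4C)>0$, then $\Lambda>0$ and $0<A_C\le\sqrt\Lambda$. Choose $a=\{3\eta^2/(k\sqrt\Lambda)\}^{1/3}$. Step 2, \eqref{eq:moments} and \eqref{eq:final} give the second claim of (a).

For $C=0$ we have $k=1$, and $A_0=\sqrt\Lambda$ by \eqref{eq:Eg}. Then $aA_0=(3\Lambda\eta^2)^{1/3}$, which together with \eqref{eq:Lupper} proves (b). If $\P(D>0)=0$, then $\Lambda=0$ and (b) follows from \eqref{eq:Lupper} alone.

For the first claim of (a), take $v=y+C\xi\,\I\{y>4C\}$. When $D>4C$, the same two price ranges give $(p-Y)\P(v_\iota\ge p)\le D'$, while $\E(v_\iota-Y)_+=D'+C$. So \eqref{eq:look} is at least $C$.

\emph{Step 5: part (c).}
Let $Q$ be the point mass at $h$, and put $L=\sqrt m\,\eta$. Independently with probability $1/m$, a bidder is \emph{active} and has value uniform on $[h,h+L]$. Otherwise her value is $h$. There is no noise, so $\Delta=h-v$ and $\E\Delta^2=\eta^2/3$. Exactly one bidder is active with probability $(1-1/m)^{m-1}\ge1/e$. Given that bidder $i$ is the only active one, \eqref{eq:look} equals $L/2-L/4$. Step 2 gives $\mathcal L(0,\eta)\ge L/(4e)$. \qed

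\subsection{Proof of Proposition~\ref{prop:samples}}

Let $\P(x=1)=1/m$, and put $q=m/(8n)$ and $c=qh/24\le h/192$. Under $P_0$, let $v=hx$, so that the noise bound is $C=0$. Under $P_1$, a bidder with $x=0$ again has value zero. A bidder with $x=1$ has value $h-c$ or $h+c$ with probability $q$ each, and value $h$ otherwise, so that $C=c$. Both laws have $\mu=f$. The laws of the $n$ records are within total variation distance $2qn/m=1/4$.

Let $A$ be the event that exactly one new bidder has $x=1$, so that $\P(A)\ge1/e$. Given $A$, let $\pi_j$ be the probability that this bidder would win with the bid $h-c$ when the records come from $P_j$. Then $|\pi_0-\pi_1|\le1/4$.

Suppose $\pi_0\ge1/2$. By IC and IR, this bidder's expected utility under $P_0$ is at least $c\pi_0$, because she could bid $h-c$. The loss under $P_0$ is then at least
\[
\frac{c}{2e}=\frac{mh}{384\,e\,n}\ge\frac{mh}{1100\,n}.
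\]
Suppose instead that $\pi_0<1/2$, so that $\pi_1<3/4$. Under $P_1$, the loss is $h-c$ whenever $A$ occurs and this bidder has value $h-c$ and does not win. The expected loss is therefore at least
\[
\frac{q(h-c)}{4e}\ge\frac{qh}{12}=2c\ge C+\frac{mh}{1100\,n}.
\]
In both cases the claim holds. \qed

\end{document}
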